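# Monotone Extensions of Lipschitz Operators in Hilbert Spaces: A Criterion for Bounded Convex Bodies and a Sharp Integral Test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study when a Lipschitz monotone operator, given only on a closed convex subset $C$ of a real Hilbert space, has a regular monotone extension to the whole space. If $C$ is bounded and has nonempty interior, a Lipschitz monotone extension exists if and only if the operator satisfies a barycentric inequality. The resulting constant depends on the shape of $C$ but not on the dimension. For arbitrary closed convex sets, we determine exactly how much regularity this inequality provides. It guarantees a monotone extension with a given concave modulus of continuity $\omega$ near $C$, up to a constant factor, if and only if $\int_0^1 dt/\omega(t)<\infty$. Thus $t\log^{1+\varepsilon}(1/t)$ is always attainable, while $t\log(1/t)$ can fail on a closed subspace of $\ell_2$.

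**KEYWORDS:** Monotone operator; Lipschitz extension; Hilbert space; variational inequality; pseudocontractive mapping; Osgood condition

**MATHEMATICS SUBJECT CLASSIFICATION:** 47H05; 47H09; 54C20; 90C33

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. An operator $F:C\to\mathbb H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. Its variational inequality is the problem

$$\text{Find }x^*\in C\text{ such that }\langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

This is the equilibrium problem for $f(x,y)=\langle Fx,y-x\rangle$. Monotone operators also arise in fixed point theory: $T$ is a Lipschitz pseudocontraction, as in Ishikawa's theorem [1], exactly when $I-T$ is Lipschitz and monotone.

When $C$ is complicated, algorithms for (1.1) save work by letting their iterates leave it. The Ishikawa subgradient extragradient method of Duc, Thanh, Huyen and Dinh [2] contains the steps

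$$y^k=P_C(x^k-\rho_kFx^k),\qquad z^k=P_{H_k}(x^k-\rho_kFy^k),$$

where $H_k$ is a half-space. The hypotheses in [2] are made on $C$, yet $F$ is next evaluated at a point that need not belong to $C$. For the subgradient extragradient step itself, a Lipschitz extension is enough [3]. Other methods that leave $C$, such as the projected reflected gradient method [4], are analyzed for operators that are both monotone and Lipschitz on $\mathbb H$. This raises the question of which operators on $C$ are restrictions of such global ones.

Either property can be preserved separately, by the theorems of Kirszbraun [5] and Minty [6]. Unified, constructive and equivariant versions appear in [7–10]. Ryu, Taylor, Bergeling and Giselsson [11, Proposition 3] showed, with three points in the plane, that the two properties cannot always be preserved together. They also noted that this failure costs performance estimation its tightness guarantee for extragradient-type methods. We know of no published criterion for simultaneous extension from a convex set.

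For a random vector $X$ with finitely many values in $C$, put

$$\operatorname{cov}_F(X)=\mathbb E\langle F(X),X-\mathbb EX\rangle .$$

In this paper we study Lipschitz operators that satisfy the *barycentric inequality*

$$\|\mathbb EF(X)-F(\mathbb EX)\|^2\le L\operatorname{cov}_F(X)\quad\text{for all such }X. \tag{1.2}$$

It is necessary for the existence of a Lipschitz monotone extension. We prove three results in the converse direction.

* On every closed convex set, (1.2) yields a monotone extension that has, near $C$, any prescribed concave modulus $\omega$ with $\int_0^1dt/\omega(t)<\infty$ (Theorem 1).
* On a bounded closed convex set with nonempty interior, (1.2) yields a Lipschitz monotone extension (Theorem 2).
* There is a single Lipschitz operator on a closed subspace of $\ell_2$ that satisfies (1.2) and for which every concave modulus with a divergent integral fails. Lipschitz extension can fail even from a compact convex set (Theorem 3).

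The quantity $\operatorname{cov}_F$ is the error term in the transportation formula of Burachik, Sagastizábal and Svaiter [12]. Reducing an extension problem to inequalities for reversible Markov chains is an idea of Ball [13]. The counterexample uses maps that are almost affine but far from affine maps, a phenomenon familiar from Kalton and Peck [14].

Section 2 reduces the problem to finite networks. Section 3 proves the extension theorems, and Section 4 contains examples and the proof of sharpness.

## 2. Preliminaries

We write $P_C$ for the metric projection and $d(p)=\|p-P_Cp\|$. All random vectors take finitely many values. Standard facts of convex analysis can be found in [15].

**Definition 1.** A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is positive and nonincreasing. Every nonzero concave modulus of continuity qualifies. A map $G$ *has modulus $\omega$ near $C$* if there are $\varepsilon,\Lambda>0$ such that

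$$\|Gp-Gq\|\le\Lambda\,\omega(\|p-q\|)\quad\text{whenever }d(p),d(q)\le\varepsilon\text{ and }\|p-q\|\le1 .$$

**Lemma 1.** *Suppose that $F$ has a monotone extension $\tilde F:\mathbb H\to\mathbb H$ with*

$$\|\tilde Fp-Fx\|\le\Lambda\|p-x\|,\quad\forall p\in\mathbb H,\ x\in C. \tag{2.1}$$

*Then (1.2) holds with $L=4\Lambda$.*

*Proof.* Let $D=\mathbb EF(X)-F(\mathbb EX)$ and $p=\mathbb EX+tD$, where $t>0$. Then

$$0\le\mathbb E\langle F(X)-\tilde Fp,X-p\rangle\le\operatorname{cov}_F(X)-(t-\Lambda t^2)\|D\|^2 . \tag{2.2}$$

Take $t=1/(2\Lambda)$. □

A *network* is a finite set $I\sqcup\partial$ of interior and boundary nodes with weights $m_e\ge0$ on the pairs $e=\{i,j\}$. We require each interior node to be joined to $\partial$ by a path of positive weights. For real or $\mathbb H$-valued functions on the nodes, put

$$\nabla_ef=f_i-f_j,\qquad \mathcal E_m(f,g)=\sum_em_e\langle\nabla_ef,\nabla_eg\rangle,\qquad(\Delta f)_i=\sum_jm_{ij}(f_i-f_j),$$

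and $\mathcal E_m(f)=\mathcal E_m(f,f)$. If $g$ vanishes on $\partial$, then

$$\mathcal E_m(f,g)=\sum_{i\in I}\langle(\Delta f)_i,g_i\rangle. \tag{2.3}$$

We call $f$ *harmonic* if $\Delta f=0$ on $I$. Boundary data have a unique harmonic extension. Its value at $i$ is the expected datum at the first boundary node visited by the weighted random walk from $i$.

For a finite set $S\subset\mathbb H$, let $p$ denote the inclusion map and put $s_e=\|\nabla_ep\|$.

**Lemma 2.** *Assign a number $\Omega_e\ge0$ to each pair $e$ of distinct points of $\mathbb H$. Suppose that for every nonempty finite $S\subset\mathbb H$ with $P_C(S)\subset S$, and all weights $m_e>\mu_e>0$ on its pairs, there is $v:S\to\mathbb H$ such that $v=F$ on $S\cap C$ and*

$$2\sum_e\mu_es_e\|\nabla_ev\|\le\mathcal E_m(v,p)+\sum_e\mu_es_e\Omega_e . \tag{2.4}$$

*Suppose also that $v$ is bounded independently of the weights. Then $F$ has a monotone extension $\tilde F:\mathbb H\to\mathbb H$ with $\|\nabla_e\tilde F\|\le\Omega_e$ for all $e$.*

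*Proof.* Fix $S$. On the maps $v$ that agree with $F$ on $S\cap C$, consider the convex functions

$$h_e(v)=-\langle\nabla_ev,\nabla_ep\rangle,\qquad h'_e(v)=s_e(\|\nabla_ev\|-\Omega_e).$$

Inequality (2.4) implies $\sum_e(m_e-\mu_e)h_e(v)+\sum_e\mu_eh'_e(v)\le0$. So every combination of these functions with positive coefficients has infimum at most $0$. By the boundedness assumption, the same holds for nonnegative coefficients.

By the theorem of the alternative [16], finitely many convex functions are either all smaller than $\varepsilon$ at some point, or have a convex combination that is everywhere at least $\varepsilon$. Hence, for each $\varepsilon>0$, some $v$ satisfies $h_e(v),h'_e(v)\le\varepsilon$ for all pairs in $S$.

Let $\mathcal K_q=\{Fq\}$ for $q\in C$. For $q\notin C$, let $\mathcal K_q$ be the closed ball with center $F(P_Cq)$ and radius $\Omega_{\{q,P_Cq\}}+1$. The product $\prod_q\mathcal K_q$ is compact for the product of the weak topologies. Its subsets $\{h_e\le\varepsilon,\ h'_e\le\varepsilon\}$ are closed, and we have just shown that they have the finite intersection property. A common point is the required extension. □

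## 3. Main results

We work under the following conditions on $F:C\to\mathbb H$, with a constant $L>0$.

**Assumption $\mathcal A$.**

$(A_1)$ $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in C$;

$(A_2)$ $F$ satisfies the barycentric inequality (1.2).

If $X$ is uniform on $\{x,y\}$, then $\operatorname{cov}_F(X)=\frac14\langle Fx-Fy,x-y\rangle$. So $(A_2)$ implies monotonicity.

**Theorem 1.** *Let $C$ be any nonempty closed convex subset of $\mathbb H$, let $F$ satisfy Assumption $\mathcal A$, and let $\omega$ be a modulus with*

$$\sigma:=\int_0^1\frac{dt}{\omega(t)}<\infty .$$

*Then $F$ has a monotone extension $\tilde F:\mathbb H\to\mathbb H$ such that, for $p\ne q$,*

$$\|\tilde Fp-\tilde Fq\|\le266\,\sigma L\,\delta\,\omega\Big(\frac{\|p-q\|}{\delta}\Big),\qquad\delta=\|p-q\|+d(p)+d(q). \tag{3.1}$$

*In particular, $\tilde F$ is continuous, has modulus $\omega$ near $C$, and satisfies (2.1) for some $\Lambda$.*

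The proof uses two lemmas. In both, $F$ satisfies Assumption $\mathcal A$ with $L=1$, and we are given a network whose boundary nodes $a$ carry points $x_a\in C$, not necessarily distinct. Let $x$ and $u$ be the harmonic extensions of $(x_a)$ and $(Fx_a)$. Then $x$ takes values in $C$, and we put

$$D=u-F(x),\qquad B=\mathcal E_m(u,x).$$

For $\pi:I\to[0,\infty)$, let $D^\pi$ be the function that vanishes on $\partial$ and solves $(\Delta+\pi)D^\pi=\Delta D$ on $I$.

**Lemma 3.** *We have $B\ge0$, and*

$$\sum_{i\in I,\,a\in\partial}m_{ia}\big(\|D_i\|^2-\|x_i-x_a\|^2\big)_+\le4B, \tag{3.2}$$

$$\sum_{i\in I}\pi_i\|D^\pi_i\|^2\le4B\quad\text{for every }\pi\ge0. \tag{3.3}$$

*Proof.* Let $X_i$ be the point carried by the first boundary node visited by the walk from $i$. Put $c_i=\operatorname{cov}_F(X_i)$. Then $c=0$ on $\partial$, and $c_i\ge\|D_i\|^2$ by $(A_2)$. Define

$$Q_{ij}=c_j-c_i+\langle u_j-u_i,x_j-x_i\rangle .$$

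The function $\psi_i=c_i+\langle u_i,x_i\rangle=\mathbb E\langle F(X_i),X_i\rangle$ is harmonic, and

$$Q_{ij}=\psi_j-\psi_i-\langle u_i,x_j-x_i\rangle-\langle u_j-u_i,x_i\rangle .$$

Hence $\sum_jm_{ij}Q_{ij}=0$ for $i\in I$. The sum of $m_{ij}Q_{ij}$ over all ordered pairs is $2B$, so

$$\sum_{a\in\partial}\sum_jm_{aj}Q_{aj}=2B .$$

For $a\in\partial$ we have $Q_{aj}=\mathbb E\langle F(X_j)-Fx_a,X_j-x_a\rangle\ge0$. Monotonicity also gives

$$Q_{aj}\ge\|D_j\|^2+\langle D_j,x_j-x_a\rangle\ge\tfrac12\big(\|D_j\|^2-\|x_j-x_a\|^2\big).$$

This proves $B\ge0$ and (3.2).

Now join each $i\in I$, with weight $\pi_i$, to a new boundary node carrying the point $x_i$. In the enlarged network $x$ is still harmonic. The harmonic extension of the values of $F$ becomes $\hat u=F(x)+D^\pi$, because

$$\Delta\hat u+\pi(\hat u-F(x))=\Delta u=0 .$$

Since $\nabla x=0$ on the new pairs, the new value of $B$ is $\mathcal E_m(\hat u,x)$, which equals $B$ by (2.3). Thus (3.2) for the enlarged network gives (3.3). □

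**Lemma 4.** *Let $\omega$ and $\sigma$ be as in Theorem 1, and put $\ell(t)=\omega(t)/t$. Suppose that $\|D_i\|\le r_i$, where $r>0$ on $I$ and $r=0$ on $\partial$. For $e=\{i,j\}$ put $\theta_e=\|\nabla_eD\|/(r_i+r_j)$, with $0/0=0$. Then*

$$\sum_{e:\,\theta_e>0}m_e\frac{\|\nabla_eD\|^2}{\ell(\theta_e)}\le128\,\sigma B .$$

*Proof.* For $0<t\le1$, let

$$f(t)=\min\{\mathcal E_m(D-Z):\|Z_i\|\le tr_i\text{ for all }i\},$$

and let $Z^t$ be the minimizer. The optimality condition reads $\Delta(D-Z^t)=\pi Z^t$ on $I$ for some $\pi\ge0$. So $Z^t=D^\pi$, and (3.3) gives

$$\mathcal E_m(D-Z^t,Z^t)=\sum_i\pi_i\|Z_i^t\|^2\le4B .$$

Let $t\le1/2$. Since $\frac12Z^{2t}$ is admissible for $t$, we have $\mathcal E_m(D-Z^t,\frac12Z^{2t}-Z^t)\le0$. Therefore

$$f(2t)\ge f(t)-2\mathcal E_m(D-Z^t,Z^{2t}-Z^t)\ge f(t)-8B .$$

As $f(1)=0$, it follows that $f(2^{-k})\le8kB$.

If $\theta_e>2^{-k}$ and $t=2^{-k-1}$, then $\|\nabla_e(D-Z^t)\|\ge\frac12\|\nabla_eD\|$. Hence, for $k\ge1$,

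$$\sum_{\theta_e>2^{-k}}m_e\|\nabla_eD\|^2\le32(k+1)B\le64kB .$$

Group the pairs according to the intervals $2^{-k}<\theta_e\le2^{1-k}$. On such an interval $1/\ell(\theta_e)\le1/\ell(2^{1-k})$, and this bound is nonincreasing in $k$. Summation by parts now bounds the required sum by

$$64B\sum_{k\ge0}\frac{2^{-k}}{\omega(2^{-k})}\le128\,\sigma B .\qquad\square$$

*Proof of Theorem 1.* We may assume $L=1$. Take $S,m,\mu$ as in Lemma 2, with $\partial=S\cap C$ and $I=S\setminus C$. Write $a_i=P_Cp_i$ and $d_i=d(p_i)$.

Among pairs $(x,u)$ that equal $(p,F(p))$ on $\partial$, minimize $\mathcal E_m(x)+\mathcal E_m(u)$ subject to

$$\|x_i-a_i\|^2+\|u_i-Fa_i\|^2\le48^2d_i^2,\quad i\in I. \tag{3.4}$$

The objective is continuous, convex and coercive, so a minimizer exists. By the optimality condition, $x$ and $u$ are harmonic for weights $M$ obtained from $m$ by adding numbers $\nu_i\ge0$ on the pairs $\{i,a_i\}$. Here $\nu_i=0$ unless (3.4) is an equality. We apply Lemmas 3 and 4 to the network with weights $M$. Put

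$$y=p-x,\qquad v=u+y,\qquad Y=\mathcal E_M(y).$$

Then $v=F$ on $\partial$, and $v$ is bounded independently of the weights. By (2.3), $\mathcal E_M(v,p)=B+Y$.

We first remove the added weights. Since $x_i\in C$, we have $\|x_i-a_i\|\le\|y_i\|$. So whenever $\nu_i>0$,

$$48^2d_i^2\le2\|D_i\|^2+3\|x_i-a_i\|^2\le2\big(\|D_i\|^2-\|x_i-a_i\|^2\big)_++5\|y_i\|^2 .$$

By (3.2), this gives $48^2\sum_i\nu_id_i^2\le8B+5Y$. Also, (3.4) gives $\|v_i-Fa_i\|\le97d_i$. Consequently

$$\mathcal E_m(v,p)\ge B+Y-97\sum_i\nu_id_i^2\ge\tfrac12(B+Y). \tag{3.5}$$

Next, $\|\nabla_ev\|\le\|\nabla_eD\|+s_e+2\|\nabla_ey\|$, and so

$$2s_e\|\nabla_ev\|\le2s_e\|\nabla_eD\|+10s_e^2+\tfrac12\|\nabla_ey\|^2 . \tag{3.6}$$

By (3.4), Lemma 4 applies with $r_i=96d_i$. Put $t_e=s_e/(s_e+d_i+d_j)$.

**Case 1.** If $\theta_e\le t_e$, then $2s_e\|\nabla_eD\|\le192s_e^2$.

**Case 2.** If $\theta_e>t_e$, then $\ell(\theta_e)\le\ell(t_e)$, and

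$$2s_e\|\nabla_eD\|\le\frac{\|\nabla_eD\|^2}{256\,\sigma\ell(\theta_e)}+256\,\sigma\ell(t_e)s_e^2 .$$

Multiply (3.6) by $\mu_e\le M_e$ and sum. Since $\sigma\ell(t_e)\ge\sigma\omega(1)\ge1$, Lemma 4 yields

$$2\sum_e\mu_es_e\|\nabla_ev\|\le\tfrac12(B+Y)+266\,\sigma\sum_e\mu_es_e^2\ell(t_e).$$

Together with (3.5), this is (2.4) with $\Omega_e=266\,\sigma s_e\ell(t_e)$. Lemma 2 gives (3.1).

Finally, $\delta\omega(s/\delta)$ is nondecreasing in $\delta$. If $d(p),d(q)\le1$ and $s=\|p-q\|\le1$, it is at most $3\omega(s)$. If $q\in C$, then $\delta\le2s$ and it is at most $2\omega(1)s$. Continuity follows from $\omega(0+)=0$. □

Lemma 1 and Theorem 1, with $\omega(t)=\sqrt t$, give the exact meaning of Assumption $\mathcal A$.

**Corollary 1.** *An operator on a nonempty closed convex set satisfies Assumption $\mathcal A$ for some $L$ if and only if it has a continuous monotone extension to $\mathbb H$ that satisfies (2.1) for some $\Lambda$.*

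For a bounded set with interior points, no regularity is lost.

**Theorem 2.** *Suppose that the closed convex set $C$ contains a ball of radius $r>0$ and lies in the concentric ball of radius $R$. Then $F:C\to\mathbb H$ has a Lipschitz monotone extension to $\mathbb H$ if and only if it satisfies Assumption $\mathcal A$ for some $L$. In that case there is such an extension with Lipschitz constant at most $11000\,(R/r)^2L$.*

*Proof.* Necessity is Lemma 1. We prove sufficiency first for certain unbounded sets.

**Step 1.** Suppose that $C$ is closed and convex, that $L=1$, and that a unit vector $\mathbf n$ and a number $\kappa\ge1$ satisfy

$$x+z+\kappa t\mathbf n\in C\quad\text{whenever }x\in C\text{ and }\|z\|\le t. \tag{3.7}$$

We show that $F$ has a monotone $337\kappa^2$-Lipschitz extension.

Take $S,m,\mu$ as in Lemma 2. Let $x,u,D,B$ belong to the network with weights $m$ and boundary $S\cap C$. Put $U=\mathcal E_\mu(u)$ and $\varepsilon=1/(16\kappa^2)$. Let $\eta$ vanish on $\partial$ and satisfy

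$$\mathcal E_m(\eta,g)=\varepsilon\,\mathcal E_\mu(u,g)\quad\text{for all }g\text{ vanishing on }\partial .$$

Taking $g=\eta$ shows that $\mathcal E_m(\eta)\le\varepsilon^2U$.

Let $T$ minimize $\mathcal E_m(T)$ among real functions that vanish on $\partial$ and satisfy $T_i\ge\|\eta_i\|$. Then $\Delta T\ge0$ on $I$, with equality wherever $T_i=0$. So $\Delta T=\pi T$ for some $\pi\ge0$, and

$$\sum_i\pi_iT_i^2=\mathcal E_m(T)\le\mathcal E_m(\eta)\le\varepsilon^2U .$$

Put $\zeta=\eta+\kappa T\mathbf n$. Then $\|\zeta_i\|\le2\kappa T_i$ and $\mathcal E_m(\zeta)\le4\kappa^2\varepsilon^2U$. By (3.7), $G=F(x+\zeta)$ is defined, and it equals $u$ on $\partial$. Monotonicity and (2.3) give

$$0\le\mathcal E_m(G,x+\zeta)=B+\mathcal E_m(G-u,\zeta).$$

Since $G-u=G-F(x)-D$, we obtain

$$\varepsilon\,\mathcal E_\mu(u,u-G)\le B+\kappa\,\mathcal E_m(G-F(x),T\mathbf n)-\kappa\,\mathcal E_m(D,T\mathbf n). \tag{3.8}$$

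By (2.3), the second term on the right is at most $2\kappa^2\sum_i\pi_iT_i^2\le2\kappa^2\varepsilon^2U$. For the third term, the definition of $D^\pi$ and (3.3) give

$$-\kappa\,\mathcal E_m(D,T\mathbf n)=-2\kappa\sum_i\pi_iT_i\langle D_i^\pi,\mathbf n\rangle\le4B+\kappa^2\varepsilon^2U .$$

The left side of (3.8) is at least $\frac\varepsilon2(U-\mathcal E_\mu(G))$, and $\mathcal E_\mu(G)\le2\mathcal E_\mu(x)+8\kappa^2\varepsilon^2U$. As $6\kappa^2\varepsilon+8\kappa^2\varepsilon^2<\frac12$, these estimates yield

$$U\le4\mathcal E_\mu(x)+320\kappa^2B .$$

Now put $y=p-x$, $v=u+y$, $Y=\mathcal E_m(y)$ and $W=\mathcal E_\mu(p)$. Then $\mathcal E_m(v,p)=B+Y$, and

$$2\sum_e\mu_es_e\|\nabla_ev\|\le2\sqrt W\big(2\sqrt W+3\sqrt Y+18\kappa\sqrt B\big)\le B+Y+337\kappa^2W .$$

The values of $x$ and $u$ are convex combinations of the boundary data, so $v$ is bounded independently of the weights. Lemma 2 applies with $\Omega_e=337\kappa^2s_e$.

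**Step 2.** Let $C$ be as in the theorem. After translating and scaling, the balls are centered at $0$, $R=L=1$ and $F0=0$. In $\mathbb H\times\mathbb R$ define

$$\hat C=\{(tx,t):x\in C,\ t\ge0\},\qquad\hat F(tx,t)=t\big(Fx,-\langle Fx,x\rangle\big).$$

The closed convex cone $\hat C$ satisfies (3.7) with $\mathbf n=(0,1)$ and $\kappa=2/r$. The map $x\mapsto(Fx,-\langle Fx,x\rangle)$ is bounded by $2$ and is $3$-Lipschitz on $C$. Since $t'\|x-x'\|\le\|tx-t'x'\|+|t-t'|$, the operator $\hat F$ is $8$-Lipschitz.

Let $\hat X=(\tau X,\tau)$ be a random vector in $\hat C$. We may assume $\bar\tau=\mathbb E\tau>0$. Under the probability with density $\tau/\bar\tau$, let $\bar x$ be the mean of $X$, let $c=\operatorname{cov}_F(X)$, and let $D$ be the mean of $F(X)-F\bar x$. Then $\|D\|^2\le c\le1$. Using $\langle\hat F(\hat X),\hat X\rangle=0$, we find

$$\operatorname{cov}_{\hat F}(\hat X)=\bar\tau^2c,\qquad\mathbb E\hat F(\hat X)-\hat F(\mathbb E\hat X)=\bar\tau\big(D,-c-\langle D,\bar x\rangle\big).$$

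The last vector has squared norm at most $5\bar\tau^2c$. Thus $\hat F$ satisfies Assumption $\mathcal A$ with constant $8$.

By Step 1, $\hat F$ has a monotone extension with Lipschitz constant at most $8\cdot337\cdot4/r^2<11000/r^2$. Its first component on $\mathbb H\times\{1\}$ is the required extension of $F$. □

Applied to $F=I-T$, Theorem 2 also characterizes the maps $T:C\to\mathbb H$ on such sets that extend to Lipschitz pseudocontractions of $\mathbb H$. It has the following further consequence.

**Corollary 2.** *Let $C$ be bounded, closed and convex. If $F$ is Lipschitz and monotone on $\{d\le\varepsilon\}$ for some $\varepsilon>0$, then $F|_C$ has a Lipschitz monotone extension to $\mathbb H$.*

*Proof.* For random vectors in $C'=\{d\le\varepsilon/2\}$, the vectors $D$ in the proof of Lemma 1 are uniformly bounded. So (2.2) holds with one fixed small $t$, and $F$ satisfies Assumption $\mathcal A$ on $C'$. Apply Theorem 2 to $C'$. □

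## 4. Examples and sharpness

**Example 1.** Continuous affine monotone operators satisfy Assumption $\mathcal A$. So do cocoercive operators, that is, those with $\|Fx-Fy\|^2\le L\langle Fx-Fy,x-y\rangle$: take $x=X$ and $y=\mathbb EX$, and average. The assumption is preserved under finite sums, with a larger constant.

**Example 2.** The operator $F(x_1,x_2)=(2x_1x_2,-x_1^2)$ is Lipschitz and monotone on $[-1,1]\times[0,1]$. For $X$ uniform on $\{(\pm1,0)\}$, the left side of (1.2) is $1$ and the right side is $0$. So $F$ has no Lipschitz monotone extension.

The main example shows that neither the integral condition in Theorem 1 nor the interior ball in Theorem 2 can be omitted.

**Theorem 3.**

*(a) There are a closed linear subspace $C\subset\ell_2$ and an operator $F:C\to\ell_2$ satisfying Assumption $\mathcal A$ with the following property. If a monotone extension of $F$ has modulus $\omega$ near $C$, then $\int_0^1dt/\omega(t)<\infty$.*

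*(b) There is an operator on a compact convex subset of $\ell_2$ that satisfies Assumption $\mathcal A$ and has no Lipschitz monotone extension to $\ell_2$.*

We first build a finite-dimensional operator $F_n$ that is nonlinear at $n$ scales. One convex function will control all these scales in (1.2), whereas a monotone extension must pay for each of them separately. Fix $n\ge1$ and put

$$R_k=2^{k-n}\ \ (1\le k\le n),\qquad\rho=\sum_kR_k^{-2}\le4^n,\qquad N=16^n,\qquad\alpha=\frac{2\rho}{2\rho+1},\qquad\Sigma=\{\pm1\}^n .$$

**The graph.** We choose finite groups $W_1,\dots,W_n$ in turn. Given $W_1,\dots,W_{k-1}$, put $n_k=|W_1|\cdots|W_{k-1}|$. Choose an integer $l_k\ge l_{k-1}$, where $l_0=1$, such that $\eta_k=\alpha^{l_k}$ satisfies

$$N2^nn_k\eta_k\le4^{-n}. \tag{4.1}$$

Let $W_k$ be generated by distinct involutions $\tau(w,c,i)$, indexed by $w\in W_1\times\dots\times W_{k-1}$, $c\in\Sigma$ and $1\le i\le N$, with Cayley graph of girth at least

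$$\Gamma_k=(2l_k+1)(N+1).$$

Such a group exists because free products of finitely many finite groups are residually finite [17].

On $V=W_1\times\dots\times W_n$, let $s_{k,c,i}$ multiply the $k$th coordinate of $(w_1,\dots,w_n)$ by $\tau((w_1,\dots,w_{k-1}),c,i)$. This is an involution of $V$. We call $\{v,s_{k,c,i}v\}$ an edge of *type* $k$ and *color* $c$.

A *$k$-cell* is a subset of $V$ obtained by fixing $w_k,\dots,w_n$. It has $n_k$ elements. Let $\mathcal G_k$ be the multigraph whose vertices are the $k$-cells and whose edges are those of type at least $k$.

The girth of $\mathcal G_k$ is at least $\Gamma_k$. Indeed, let $j\ge k$ be the highest type in a cycle. The coordinates beyond $j$ are constant along the cycle, and the generator of a type $j$ edge determines the coordinates before $j$. So the type $j$ edges of the cycle project to distinct edges of the Cayley graph of $W_j$, and these form a closed walk. There are therefore at least $\Gamma_j\ge\Gamma_k$ of them.

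For functions $f$ on $V$, put

$$\Delta_cf(v)=\sum_{k=1}^n\frac1{NR_k^2}\sum_{i=1}^N\big(f(v)-f(s_{k,c,i}v)\big).$$

Let $\delta_v$ be the unit vectors of $\mathbb R^V$, regarded as a function of $v$. Define

$$a_{v,c}=\delta_v+\Delta_c\delta_v,\qquad z_{v,c}=\delta_v+2\Delta_c\delta_v,$$

and let $K$ be the convex hull of all the points $\delta_v$ and $z_{v,c}$.

**Separating functionals.** Fix $(v,c,k,i)$ and let $e=\{v,v^+\}$, where $v^+=s_{k,c,i}v$. For $w\in V$, let $j(w)$ be the distance in $\mathcal G_k-e$ between the cells of $w$ and $v^+$. Put

$$J(w)=\alpha^{\min\{j(w),\,l_k\}},\qquad T_e=\{w:j(w)<l_k\}.$$

Then $J(v^+)=1$ and $J\le\eta_k+\mathbf 1_{T_e}$. The girth bound gives $J(v)=\eta_k$.

On every edge $\{w,w'\}\ne e$ we have $|J(w')-J(w)|\le J(w)/(2\rho)$. So these edges contribute at most $J(w)$ in absolute value to $2\Delta_{c'}J(w)$. The edge $e$ contributes only for $(w,c')=(v^+,c)$ and $(w,c')=(v,c)$, by the amounts $\pm2(1-\eta_k)/(NR_k^2)$ respectively. These have absolute value at most $1$, and $\eta_k\le1/(8N)$ by (4.1). Hence

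$$0\le\langle J,z_{w,c'}\rangle\le3J(w)\ \text{ for }(w,c')\ne(v,c),\qquad h_J:=-\langle J,z_{v,c}\rangle\ge\frac1{NR_k^2}. \tag{4.2}$$

Define the convex function

$$\varphi_{v,c}(x)=\max_{k,i}\frac{(-\langle J,x\rangle)_+}{h_J},$$

where $J$ belongs to $(v,c,k,i)$. It equals $1$ at $z_{v,c}$ and vanishes at all the other points generating $K$. At the midpoint $a_{v,c}$ of $\delta_v$ and $z_{v,c}$, we have $\varphi_{v,c}\ge(h_J-\eta_k)/(2h_J)\ge\frac14$, and all the other functions $\varphi_{w,c'}$ vanish.

Let $\mathbb Y$ be a Euclidean space with an orthonormal basis indexed by the pairs $(k,Q)$, where $Q$ is a $k$-cell. Write $\mathbf f_k(v)$ for the basis vector of the $k$-cell containing $v$. Put

$$g=\sum_{v,c}\varphi_{v,c},\qquad b=\sum_{v,c}\varphi_{v,c}\sum_{k=1}^n\frac{c_k}{R_k}\mathbf f_k(v).$$

Then $g$ is convex, $0\le g\le1$ on $K$, and $b$ is Lipschitz.

**Lemma 5.** *Every random vector $X$ in $K$ satisfies*

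$$\|\mathbb Eb(X)-b(\mathbb EX)\|^2\le27\big(\mathbb Eg(X)-g(\mathbb EX)\big).$$

*Proof.* Let $\gamma_{v,c}=\mathbb E\varphi_{v,c}(X)-\varphi_{v,c}(\mathbb EX)\ge0$, and let $\gamma=\sum_{v,c}\gamma_{v,c}=\mathbb Eg(X)-g(\mathbb EX)$. Expanding each value of $X$ in the points generating $K$ gives a convex combination

$$\mathbb EX=\sum_{v,c}p_{v,c}z_{v,c}+\sum_vq_v\delta_v\qquad\text{with}\quad\mathbb E\varphi_{v,c}(X)\le p_{v,c}.$$

In particular $\gamma\le1$. Let $\lambda$ be the probability on $V$ given by $\lambda(v)=q_v+\sum_cp_{v,c}$. By (4.2), $\varphi_{v,c}(\mathbb EX)\ge p_{v,c}-3\langle J,\lambda\rangle/h_J$. So for each of the $N$ edges $e$ of type $k$ and color $c$ at $v$,

$$\gamma_{v,c}\le3NR_k^2\big(\eta_k+\lambda(T_e)\big). \tag{4.3}$$

Fix $k$. For a $k$-cell $Q$, put $\gamma(Q)=\sum_{v\in Q,\,c}\gamma_{v,c}$. We claim that

$$\Big(\sum_Q\gamma(Q)^2\Big)^{1/2}\le10R_k^2 . \tag{4.4}$$

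Let $A$ be the set of cells with $\gamma(Q)>R_k^4$. Then $|A|\le N$, and the other cells contribute at most $R_k^4$ to the sum of squares.

The cells within distance $l_k$ of $A$ induce a forest in $\mathcal G_k$. Otherwise, take a shortest cycle of this subgraph. It is isometrically embedded in the subgraph and has length at least $\Gamma_k$. It therefore contains $N+1$ cells at mutual distances greater than $2l_k$. But two of these lie within distance $l_k$ of the same element of $A$, a contradiction.

Root each tree of the forest. Let $\lambda_Q$ be the $\lambda$-mass of the subtree with root $Q$. Let $t_Q$ be the sum of $\lambda_{Q'}$ over all children $Q'$ of $Q$ except a heaviest one. If that child has mass $\lambda_*$, then $\lambda_Q\ge\lambda_*+t_Q$ and the sum of $\lambda_{Q'}^2$ over all children is at most $\lambda_*(\lambda_*+t_Q)$. Hence

$$t_Q^2\le\lambda_Q^2-\sum_{Q'\text{ child of }Q}\lambda_{Q'}^2 .$$

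Summing over the forest gives $\sum_Qt_Q^2\le1$.

Let $Q\in A$. If an edge $e$ of type $k$ leads from $Q$ to a child, then $T_e$ lies in that child's subtree. For each $v\in Q$ and each $c$, discard any edge that leads to the parent or to the chosen heaviest child. At least $N/2$ edges remain. Average (4.3) over them and sum over $v$ and $c$. By (4.1),

$$\gamma(Q)\le3R_k^2(4^{-n}+2t_Q).$$

Thus $\big(\sum_{Q\in A}\gamma(Q)^2\big)^{1/2}\le9R_k^2$, and (4.4) follows.

The part of $\mathbb Eb(X)-b(\mathbb EX)$ with index $k$ has squared norm at most $R_k^{-2}\sum_Q\gamma(Q)^2$. Summing two geometric series, we get

$$\|\mathbb Eb(X)-b(\mathbb EX)\|^2\le\sum_k\min\{\gamma^2R_k^{-2},\,100R_k^2\}\le\tfrac83\cdot10\gamma\le27\gamma .\qquad\square$$

**The operator $F_n$.** Fix $\chi\ge\operatorname{Lip}(b)^2$. For $x\in\mathbb R^V$, put

$$\bar g(x)=\min_{x'\in K}\{g(x')+\chi\|x-x'\|^2\}.$$

Let $\Pi x$ be the minimizer and put $\bar b=b\circ\Pi$. The Moreau envelope $\bar g$ is convex with Lipschitz gradient, and $\Pi$ is nonexpansive. For $x\in K$ we have $0\le\bar g(x)\le1$, so $\chi\|x-\Pi x\|^2\le1$ and $\|\bar b(x)-b(x)\|\le1$.

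Let $X$ be a random vector in $\mathbb R^V$ and let $X'=\Pi X$. Jensen's inequality and strong convexity give

$$\mathbb E\bar g(X)-\bar g(\mathbb EX)\ge\mathbb Eg(X')-g(\mathbb EX')+\chi\|\mathbb EX'-\Pi\mathbb EX\|^2 .$$

By Lemma 5 and the convexity of $\bar g$,

$$\|\mathbb E\bar b(X)-\bar b(\mathbb EX)\|^2\le54\big(\mathbb E\bar g(X)-\bar g(\mathbb EX)\big)\le54\operatorname{cov}_{\nabla\bar g}(X). \tag{4.5}$$

On the subspace $C_n=\mathbb R^V\times\{0\}$ of $\mathbb H_n=\mathbb R^V\times\mathbb Y$, define

$$F_n(x,0)=\big(\vartheta\nabla\bar g(\vartheta x),\ \bar b(\vartheta x)\big),$$

where $\vartheta>0$ is so small that $F_n$ is $1$-Lipschitz. The first component is a $1$-Lipschitz gradient of a convex function, so it is cocoercive with constant $1$ by the Baillon–Haddad theorem [15]. By Example 1 and (4.5), $F_n$ satisfies Assumption $\mathcal A$ with $L=55$.

**Lemma 6.** *Let $0<\varepsilon\le\frac12$ and let $\omega$ be a modulus. Let $G$ be a monotone operator on $\mathbb R^V\times\{\|y\|\le\varepsilon\}$ that agrees with $F_n$ on $\vartheta^{-1}K\times\{0\}$ and satisfies $\|Gp-Gq\|\le\omega(\|p-q\|)$ for $\|p-q\|\le1$. If numbers $t_k\ge0$ satisfy $\sum_kt_k^2\le\varepsilon^2$ and $\omega(2t_k)\le R_k/8$, then*

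$$\sum_{k=1}^n\frac{t_k}{R_k}\le16\,(2+\omega(1)).$$

*Proof.* Put $y_{v,c}=\sum_kt_kc_k\mathbf f_k(v)$ and write $G(\vartheta^{-1}\delta_v,y_{v,c})=(\vartheta\xi_{v,c},u_{v,c})$. Since $b(\delta_v)=0$, we have $\|u_{v,c}\|\le1+\omega(1)$. Below we drop the indices $(v,c)$, and $\mathbb E$ denotes the uniform average over them.

Each $s_{k,c,i}$ is an involution, so averaging the monotonicity inequalities along the edges gives

$$\mathbb E\big[\langle\xi,\Delta_c\delta_v\rangle+\langle u,\Delta_cy\rangle\big]\ge0 .$$

Monotonicity between $(\vartheta^{-1}\delta_v,y)$ and $(\vartheta^{-1}a,0)$ gives

$$\langle\nabla\bar g(a)-\xi,\Delta_c\delta_v\rangle+\langle u-\bar b(a),y\rangle\ge0 .$$

When we average this and add the two inequalities, $\xi$ cancels. Moreover $\langle\nabla\bar g(a),\Delta_c\delta_v\rangle\le\bar g(z)-\bar g(a)\le1$. Therefore

$$\frac14\sum_k\frac{t_k}{R_k}-1\le\mathbb E\langle\bar b(a),y\rangle\le1+\mathbb E\langle u,y+\Delta_cy\rangle . \tag{4.6}$$

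Edges of type less than $k$ do not change $\mathbf f_k$. For each $j\ge k$, the $N$ points $s_{j,c,i}v$ lie in distinct $k$-cells. Hence

$$\|\Delta_c\mathbf f_k(v)-\rho_k\mathbf f_k(v)\|\le\rho N^{-1/2}\le1,\qquad\rho_k:=\sum_{j\ge k}R_j^{-2}\le2R_k^{-2}.$$

These errors are orthogonal for different $k$. So $y+\Delta_cy$ differs from $\sum_k\rho_kt_kc_k\mathbf f_k(v)$ by a vector of norm at most $2$.

Changing the sign of $c_k$ moves the point $(\vartheta^{-1}\delta_v,y_{v,c})$ by exactly $2t_k$. Thus $\mathbb E\,c_k\langle u,\mathbf f_k(v)\rangle\le\frac12\omega(2t_k)\le R_k/16$, and

$$\mathbb E\langle u,y+\Delta_cy\rangle\le2(1+\omega(1))+\frac18\sum_k\frac{t_k}{R_k}.$$

Substituting this into (4.6) proves the lemma. □

*Proof of Theorem 3.* (a) Let $\mathbb H=\bigoplus_n\mathbb H_n\cong\ell_2$, $C=\bigoplus_nC_n$ and $F=\bigoplus_n(F_n-F_n0)$. This operator is well defined and $1$-Lipschitz. Both sides of (1.2) are additive over the summands, so Assumption $\mathcal A$ holds with $L=55$.

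Suppose that a monotone extension has modulus $\omega$ near $C$. We may absorb $\Lambda$ into $\omega$ and assume $\varepsilon\le\frac12$. Restrict the extension to $\mathbb H_n$, project its values onto $\mathbb H_n$, and add $F_n0$. The result satisfies the hypotheses of Lemma 6.

For $j\ge0$, let $\beta_j$ be the length of the interval $\{t\in[0,1]:\omega(t)\le2^{-j-3}\}$. Since $\omega(t)\ge\omega(1)t$, there is $j_0$ with $\sum_{j\ge j_0}\beta_j^2\le\varepsilon^2$. In Lemma 6, take $t_k=\beta_{n-k}/4$ if $n-k\ge j_0$, and $t_k=0$ otherwise. Letting $n\to\infty$ shows that $\sum_j2^j\beta_j<\infty$. Consequently

$$\int_0^1\frac{dt}{\omega(t)}\le8+\sum_{j\ge0}2^{j+4}\beta_j<\infty .$$

(b) Let $K_n\subset\mathbb H_n$ be the convex hull of $0$ and $\vartheta^{-1}K\times\{0\}$. Choose $\varepsilon_n>0$ such that $\varepsilon_nK_n$ lies in the ball of radius $2^{-n}$ about $0$. The set $\prod_n\varepsilon_nK_n$ is compact and convex. On it, the operator $\bigoplus_n\varepsilon_n\big(F_n(\cdot/\varepsilon_n)-F_n0\big)$ satisfies Assumption $\mathcal A$ with $L=55$.

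Suppose that it has a monotone $\Lambda$-Lipschitz extension, where $\Lambda\ge1$. After restriction and rescaling, Lemma 6 applies for every $n$ with $\varepsilon=\frac12$, $\omega(t)=\Lambda t$ and $t_k=R_k/(16\Lambda)$. It gives $n\le256\Lambda(2+\Lambda)$ for all $n$, which is impossible. □

Theorems 1 and 3 combine into an integral test.

**Corollary 3.** *For a modulus $\omega$, the following statements are equivalent.*

*(i) $\int_0^1dt/\omega(t)<\infty$.*

*(ii) Every operator satisfying Assumption $\mathcal A$ on a nonempty closed convex subset $C$ of a real Hilbert space has a monotone extension to the whole space with modulus $\omega$ near $C$.*

## 5. Conclusion

For a Lipschitz operator on a bounded closed convex set with nonempty interior, the barycentric inequality decides whether a Lipschitz monotone extension exists, in any Hilbert space. On general closed convex sets, the moduli that this inequality guarantees near the set are exactly those whose Osgood integral converges. The extensions are obtained by duality and compactness, so they do not come with a procedure for evaluating them. We have not determined the best dependence on $R/r$ in Theorem 2.
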